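# A Short Proof for Byzantine-Resilient Non-Convex SGD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allen-Zhu, Ebrahimian, Li and Alistarh introduced `SafeguardSGD` to find approximate local minima of a non-convex function using $m$ machines, of which a fraction $\alpha<1/2$ may be Byzantine. We give a short, self-contained proof of their $\widetilde O\big((\alpha^2+\frac1m)d/\varepsilon^4\big)$ iteration bound. It rests on two observations. A whole short window of the algorithm acts as one inexact gradient step, so the iterates usually move slowly. Moreover, the Gaussian perturbations under which *some* attack can keep the iterates near a saddle point form a thin set.

The original paper describes its filtering thresholds in two ways: they grow within each window in its analysis, but are frozen in its pseudocode. We prove the full theorem for the growing thresholds, and show by an explicit attack that it is false for the frozen ones.

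## 1 Introduction

In distributed stochastic optimization, a master minimizes a function $f\colon\mathbb R^d\to\mathbb R$ by repeatedly asking $m$ workers for stochastic gradients. In the *Byzantine* model, up to $\alpha m$ of the workers may collude and answer adversarially. For convex $f$, Alistarh et al. [1] defended against this by removing workers whose accumulated gradients stray from those of the majority. For non-convex $f$ there is a further danger, identified by Yin et al. [10]: the attackers may hold the iterates near a saddle point.

**Non-convex Byzantine-resilient SGD.** The main theorem of Allen-Zhu et al. [2, Theorem 2.3] addresses this danger. Their algorithm `SafeguardSGD` runs the filter over windows of two lengths and adds Gaussian noise to each step. With high probability, a constant fraction of its first

$$T=\widetilde O\Big(\big(\alpha^2+\tfrac1m\big)\frac{d\,(f(x_0)-\inf f)}{\varepsilon^4}\Big)$$

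iterates satisfy $\|\nabla f(x_t)\|\le\varepsilon$ and $\nabla^2f(x_t)\succeq-\sqrt\varepsilon\,\mathbf I$. We reprove this under the same assumptions, for all $\alpha<1/2$, with the fraction $90\%$. The only result we import is a standard martingale tail bound.

**Comparison with the prior proof.** To our knowledge, the proof in [2] is the only earlier one. After analyzing the filter, it takes three steps. We replace the first two and remove the third.

- *Descent.* The proof in [2] sums a one-step inequality, and so must control the correlation between the gradients and the Byzantine errors. This takes a Hessian expansion, several decompositions, and a special concentration inequality [2, Lemma 3.3 and Proposition 3.4]. We apply smoothness once per window, and these correlation terms never arise.

- *Escape.* The proof in [2] couples two random executions, bounds a Gaussian power iteration from both sides, and controls its perturbation by induction [2, Lemma 3.6]. We compare two deterministic noise sequences that differ by a constant vector. The main term is then a geometric series, and one inequality absorbs the errors.

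- *From escape to decrease.* The proof in [2] converts each escape into a drop of the objective [2, Lemma B.4]. We need only Markov's inequality, since the descent bound already shows that few windows contain a large movement.

**Sources of the techniques.** Our analysis of the filter is that of [1, 2], included for completeness. Grouping about $1/\eta$ steps of size $\eta$ is a familiar device in stochastic approximation and in the study of data orderings; see [6, 7, 9]. The thin "stuck region" is due to Jin et al. [4]. It was adapted to SGD by Fang et al. [3], and to adversarial errors by Yin et al. [10]; both also use distance travelled as the test of escape. In those arguments the thin set consists of single perturbations. Here it consists of entire noise sequences, which lets the accumulated noise compete with the accumulated Byzantine error. The linearized recursion for two trajectories comes from [4, 5], and its combination with summation by parts from [2].

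**The two threshold rules.** The filter analyzed in [2, Appendix A.1] has threshold $8\sqrt{nC}/m$ at the $n$-th step of a window, where $C$ is logarithmic. We use this rule. The pseudocode and theorem statement of [2] instead show one frozen threshold per window length, and omit the factor $1/m$. The distinction matters: Section 5 shows that the frozen reading is false, already for three workers in one dimension.

## 2 Statement of the Result

We write $\|\cdot\|$ for the Euclidean and spectral norms. As in [2], all smoothness and noise constants are normalized to one. Thus $\nabla f$ and $\nabla^2 f$ are both $1$-Lipschitz. Put

$$F=f(x_0)-\inf f<\infty,\qquad C_3=\alpha^2+\tfrac1m .$$

An unknown set $\mathsf{good}\subseteq[m]$ of at least $(1-\alpha)m$ workers is honest, where $\alpha\in[0,\frac12)$.

**Assumption 2.1** (as in [2]). *In iteration $t$, each worker $i$ returns a vector $\nabla_{t,i}$ with $\|\nabla_{t,i}-\nabla f(x_t)\|\le1$. Given the past, the honest vectors are independent and have mean $\nabla f(x_t)$. The other vectors may depend arbitrarily on the past, on $x_t$, and on the current honest vectors.*

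The bound on the Byzantine vectors loses no generality; see Remark A.2.

### 2.1 The Algorithm and Theorem

Cut the iterations $0,\dots,T-1$ into consecutive *short windows* of length $T_0$, and also into consecutive *long windows* of length $T_1$. A *prefix* is a non-empty initial segment of a window of either kind.

---

**Algorithm 1** `SafeguardSGD` [2]

Set $\mathsf{good}_0=[m]$. For $t=0,\dots,T-1$:

1. Receive the vectors $\nabla_{t,i}$.
2. Run the following test on both the short and the long prefix $I$ ending at $t$.
   - For $i\in\mathsf{good}_t$, let $B_i=\sum_{k\in I}\nabla_{k,i}/|\mathsf{good}_k|$.
   - Let $B_{\mathsf{med}}$ be any of these sums that lies within $\mathfrak T(|I|)$ of more than $m/2$ of them.
   - Worker $i$ passes if $\|B_i-B_{\mathsf{med}}\|\le2\mathfrak T(|I|)$.
3. Let $\mathsf{good}_{t+1}$ consist of the workers in $\mathsf{good}_t$ that pass both tests.
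4. Draw a fresh $\xi_t\sim\mathcal N(0,\nu^2\mathbf I)$ and set $x_{t+1}=x_t-\eta\big(\xi_t+\frac1{|\mathsf{good}_t|}\sum_{i\in\mathsf{good}_t}\nabla_{t,i}\big)$.

---

If no $B_{\mathsf{med}}$ exists, or at most $m/2$ workers would remain, we set $\mathsf{good}_{t+1}=\mathsf{good}_t$. Hence $|\mathsf{good}_t|>m/2$ always. This convention is never invoked on the event of Lemma 3.1.

**Parameters.** Given $\varepsilon,p\in(0,1]$, let $\ell=c\log\frac{(2+F)md}{\varepsilon p}$ for a large absolute constant $c$. Define

$$\sigma=33\sqrt{\ell C_3},\qquad r=\frac{\varepsilon}{\ell^3},\qquad K=\Big\lceil\frac{8\ell}{\sqrt\varepsilon}\Big\rceil,\qquad M=\Big\lceil\ell+\frac F{Kr^2}\Big\rceil,$$

and run the algorithm with

$$\nu=\ell^3\sigma,\quad T_0=\Big\lceil\frac{\ell d\nu^2}{r^2}\Big\rceil,\quad\eta=\frac1{4T_0},\quad T_1=KT_0,\quad T=MT_1,\quad\mathfrak T(n)=\frac{8\sqrt{\ell n}}m. \tag{2.1}$$

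We do not optimize the powers of $\ell$. Since $T$ is bounded by a fixed polynomial in $\ell,d,1/\varepsilon$ and $F$, a large enough $c$ ensures

$$\ell\ge10^4\log(20mdT/p). \tag{2.2}$$

**Theorem 2.2.** *Under Assumption 2.1, Algorithm 1 with parameters (2.1) runs for*

$$T=\widetilde O\Big(\frac{(F+\varepsilon^{3/2})(dC_3+\varepsilon^2)}{\varepsilon^4}\Big)$$

*iterations. With probability at least $1-p$, at least $90\%$ of the indices $t\in[T]$ satisfy*

$$\|\nabla f(x_t)\|\le\varepsilon\quad\text{and}\quad\nabla^2f(x_t)\succeq-\sqrt\varepsilon\,\mathbf I .$$

*Remark* 2.3. The algorithm of [2] requires $T\ge T_1\ge T_0\ge1$. For the parameters of [2, Theorem 2.3], this forces $\varepsilon^{3/2}\le\widetilde O(F)$ and $\varepsilon^2\le\widetilde O(dC_3)$. In that range, (2.1) gives the same choices and bound as [2]:

$$\nu^2=\widetilde\Theta(C_3),\quad\eta=\widetilde\Theta\Big(\frac{\varepsilon^2}{dC_3}\Big),\quad T_0=\Theta\Big(\frac1\eta\Big),\quad T_1=\widetilde\Theta\Big(\frac1{\eta\sqrt\varepsilon}\Big),\quad T=\widetilde O\Big(\frac{FdC_3}{\varepsilon^4}\Big).$$

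## 3 Warmup: One Safe Guard at a Time

Write the update as

$$x_{t+1}=x_t-\eta\big(\nabla f(x_t)+\xi_t+\Xi_t\big),\qquad\Xi_t=\frac1{|\mathsf{good}_t|}\sum_{i\in\mathsf{good}_t}\big(\nabla_{t,i}-\nabla f(x_t)\big).$$

The next lemma, proved in Appendix A.1, is all we need to know about the workers.

**Lemma 3.1** (safe guard). *There is an event $\mathcal E$ of probability at least $1-p/2$ on which every prefix $I$ satisfies*

$$\Big\|\sum_{k\in I}\Xi_k\Big\|\le\sigma\sqrt{|I|}\qquad\text{and}\qquad\Big\|\sum_{k\in I}\xi_k\Big\|\le\nu\sqrt{2\ell d\,|I|}.$$

### 3.1 Core Lemma 1: A Short Window Is One Gradient Step

For the short window starting at $s$, define

$$g_s=\|\nabla f(x_s)\|,\qquad D_s=\max_{0\le n\le T_0}\|x_{s+n}-x_s\|.$$

**Lemma 3.2.** *On $\mathcal E$, the average of $g_s$ over all short windows is at most $18r$, and the average of $D_s$ is at most $8r$.*

The reason is that the noise and the attack together contribute a displacement of at most $r$ during a short window. The window therefore acts as one inexact gradient step of size $\eta T_0=1/4$. The proof is in Appendix A.2 and does not use second-order smoothness.

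### 3.2 Core Lemma 2: Stuck Noise Sequences Are Rare

Call $x$ a *saddle* if $\gamma:=-\lambda_{\min}(\nabla^2f(x))\ge\sqrt\varepsilon/2$. We place no condition on its gradient. Its *horizon* is $n=\lceil\ell/(\eta\gamma)\rceil$. Since $\gamma\le1$, the choices (2.1) give

$$T_0\le n\le T_1\qquad\text{and}\qquad\ell\le\eta\gamma n\le2\ell. \tag{3.1}$$

**Definition 3.3.** *Let $x$ be a saddle with horizon $n$. A sequence $(\zeta_0,\dots,\zeta_{n-1})\in(\mathbb R^d)^n$ is* stuck at $x$ *if there exist vectors $b_0,\dots,b_{n-1}$, with $\|b_0+\dots+b_{t-1}\|\le\sigma\sqrt n$ for all $t\le n$, such that the trajectory*

$$w_0=x,\qquad w_{t+1}=w_t-\eta\big(\nabla f(w_t)+\zeta_t+b_t\big)$$

*satisfies $\|w_t-x\|\le1/K$ for all $t\le n$.*

This definition is deterministic. The errors $b_t$ may be chosen after seeing the whole sequence $\zeta$, so the adaptivity of the attackers needs no further treatment.

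**Lemma 3.4.** *For each saddle $x$, a sequence of $n$ independent $\mathcal N(0,\nu^2\mathbf I)$ vectors is stuck at $x$ with probability at most $4/\ell$.*

The proof, in Appendix A.3, shifts every $\zeta_t$ by the same multiple of the bottom eigenvector of the Hessian. The dynamics amplify this shift exponentially, so two stuck sequences can differ only by a small shift. The stuck set is thus thin in one direction of $\mathbb R^{nd}$.

## 4 From Warmup to the Final Theorem

Lemma 3.2 shows that most long windows barely move. Lemma 3.4 shows that a window is unlikely to start at a saddle and barely move. It remains to count.

*Proof of Theorem 2.2.* The bound on $T$ follows from $T\le\big((\ell+1)K+F/r^2\big)T_0$. Call the long window starting at $s$

- *stuck* if $x_s$ is a saddle, with horizon $n$, and $(\xi_s,\dots,\xi_{s+n-1})$ is stuck at $x_s$;
- *moving* if $\|x_t-x_s\|>1/K$ for some $t\in(s,s+T_1]$.

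**Few windows are stuck.** Whether a window is stuck is determined by the time it ends. Given the history before it, Lemma 3.4 bounds the probability by $4/\ell$. The number $X$ of stuck windows therefore satisfies $\mathbb E[2^X]\le(1+4/\ell)^M$. By (2.2) and $M\ge\ell$,

$$\Pr[X\ge M/20]\le e^{4M/\ell}\,2^{-M/20}\le e^{-M/30}\le p/2 .$$

From now on assume that $\mathcal E$ holds and $X<M/20$. This has probability at least $1-p$.

**Few windows are moving.** For each long window, add up $D_s$ over its $K$ short windows. This sum exceeds $1/K$ for a moving window, and its average is at most $8Kr$ by Lemma 3.2. By Markov's inequality, the fraction of moving windows is at most $8K^2r\le648/\ell$.

**The other windows have good Hessians.** Suppose the window starting at $s$ is neither stuck nor moving. If $x_s$ were a saddle, then by Lemma 3.1 the vectors $b_t=\Xi_{s+t}$ would witness that the window is stuck. So $x_s$ is not a saddle, and every $t\in(s,s+T_1]$ satisfies

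$$\lambda_{\min}(\nabla^2f(x_t))\ge-\sqrt\varepsilon/2-1/K\ge-\sqrt\varepsilon .$$

**Few gradients are large.** For the short window starting at $s$, we have $\|\nabla f(x_t)\|\le g_s+D_s$ for all $t\in(s,s+T_0]$. By Lemma 3.2 and Markov's inequality, $\|\nabla f(x_t)\|>\varepsilon$ for at most a fraction $26r/\varepsilon=26/\ell^3$ of the indices.

Altogether we have excluded a fraction at most $\frac1{20}+\frac{648}\ell+\frac{26}{\ell^3}<\frac1{10}$ of $[T]$. ∎

## 5 An Attack Against Frozen Thresholds

This section is not needed for Theorem 2.2. It explains why the theorem of [2] must be read with the threshold rule of its appendix.

At a saddle with $\gamma\gg\sqrt\varepsilon$, the horizon $n$ is much smaller than $T_1$. A frozen threshold lets the attackers accumulate an error of order $\sqrt{T_1}$, while the noise over the horizon has order only $\sqrt n$. If also $\gamma\ll1$, they can act slowly enough to pass the short test. In [2], this case arises between Lemma 3.6, which assumes $\lambda_{\min}=-\delta$, and Lemma B.4, which allows $\lambda_{\min}\le-\delta$.

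**Proposition 5.1.** *Let $d=1$, $m=3$ and $\alpha=1/3$. Run Algorithm 1 with a constant threshold $\mathfrak T_0$ in the short test and a constant threshold $\mathfrak T_1$ in the long test. Suppose that*

$$\nu=\widetilde\Theta(1),\quad\eta=\widetilde\Theta(\varepsilon^2),\quad T_0=\widetilde\Theta\Big(\frac1\eta\Big),\quad T_1=\widetilde\Theta\Big(\frac1{\eta\sqrt\varepsilon}\Big),\quad\mathfrak T_j=\widetilde\Theta\big(\sqrt{T_j}\big),\quad T\le\mathrm{poly}(1/\varepsilon),$$

*with any hidden factors polylogarithmic in $1/\varepsilon$. For all sufficiently small $\varepsilon$, there are an objective and an attack satisfying the assumptions of Section 2 such that, with probability at least $1-\varepsilon$, every iterate has $f''(x_t)=-\varepsilon^{1/4}<-\sqrt\varepsilon$.*

The attack is a linear feedback rule, given in Appendix B.

*Remark* 5.2. Our proof does cover the frozen thresholds $\mathfrak T(T_0)$ and $\mathfrak T(T_1)$ if the noise is increased. For these thresholds, the proof of Lemma 3.1 bounds the error sums by $\sigma\sqrt{T_0}$ on short prefixes and by $\sigma\sqrt{T_1}$ on long ones. For $n\ge T_0$, a long prefix of length at most $n$ therefore has error sum of norm at most

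$$\sigma\min\big\{2n/\sqrt{T_0},\sqrt{T_1}\big\}\le\sqrt2\,K^{1/4}\sigma\sqrt n .$$

Replace $\sigma$ by $\sqrt2K^{1/4}\sigma$ in (2.1) and Definition 3.3. The rest of the proof is unchanged, and the bound on $T$ grows by a factor $\widetilde O(\varepsilon^{-1/4})$.

## 6 Conclusion

The analysis of `SafeguardSGD` needs one property of its filter: the first $n$ gradient errors of each window have a sum of norm at most $\sigma\sqrt n$. On short windows, this makes the iterates slow on average. On long windows, it makes slow movement near a saddle unlikely. The same proof applies to any other aggregation rule with this property.

# Appendix

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

**Lemma A.1** (Pinelis [8, Theorem 3.5]). *If $X_1,\dots,X_N$ are martingale differences in $\mathbb R^d$ with $\|X_k\|\le\beta$, then for every $\ell>0$,*

$$\Pr\big[\|X_1+\dots+X_N\|>\beta\sqrt{2\ell N}\big]\le2e^{-\ell}.$$

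*Proof of Lemma 3.1.* For a prefix $I$, write $\mathfrak T=\mathfrak T(|I|)$ and

$$P_i=\sum_{k\in I}\frac{\nabla_{k,i}-\nabla f(x_k)}{|\mathsf{good}_k|}.$$

The set $\mathsf{good}_k$ is determined before iteration $k$. So the honest summands, ordered by time and then by worker, are martingale differences of norm at most $2/m$. By Lemma A.1, each of the bounds

$$\|P_i\|\le\mathfrak T/2\quad(i\in\mathsf{good}),\qquad\Big\|\sum_{i\in\mathsf{good}}P_i\Big\|\le\sqrt m\,\mathfrak T/2$$

fails with probability at most $2e^{-\ell}$. The same holds for the bound $\nu\sqrt{2\ell|I|}$ on the absolute value of each coordinate of the Gaussian vector $\sum_{k\in I}\xi_k$.

Let $\mathcal E$ be the event that all these bounds hold for all prefixes. There are at most $2T$ prefixes, so $\mathcal E$ fails with probability at most $4T(m+1+d)e^{-\ell}\le p/2$. On $\mathcal E$, the second claim of the lemma is immediate.

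For the first claim, work on $\mathcal E$ and suppose inductively that $\mathsf{good}\subseteq\mathsf{good}_t$. In either test at time $t$ we have $B_i-B_j=P_i-P_j$. Hence every honest sum is a valid choice of $B_{\mathsf{med}}$. Any valid choice lies within $\mathfrak T$ of an honest sum, so the corresponding $P_{\mathsf{med}}$ has norm at most $3\mathfrak T/2$. It follows that all honest workers pass, which continues the induction. It also follows that every worker that passes has $\|P_i\|\le7\mathfrak T/2$.

A Byzantine worker contributes to $\sum_{k\in I}\Xi_k$ during an initial segment of $I$, and passes the tests at every step of that segment except possibly the last. Since the thresholds are non-decreasing, its total contribution has norm at most $7\mathfrak T/2+2/m\le4\mathfrak T$. Therefore

$$\Big\|\sum_{k\in I}\Xi_k\Big\|\le\Big(\frac{\sqrt m}2+4\alpha m\Big)\mathfrak T=\Big(\frac4{\sqrt m}+32\alpha\Big)\sqrt{\ell|I|}\le\sigma\sqrt{|I|},$$

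where the last step is Cauchy–Schwarz. □

*Remark* A.2. If Byzantine vectors are unbounded, the master can first choose a message within distance $2$ of a majority of the $m$ messages, and substitute it for every message more than $4$ away from it. Honest messages are unchanged, and all errors become at most $7$. The last-step term $2/m$ above becomes $14/m$, which is still at most $\mathfrak T/2$.

### A.2 Proof of Lemma 3.2

*Proof.* Fix a short window and write $g=g_s$ and $D=D_s$. By Lemma 3.1 and (2.1), each of its prefixes $I$ satisfies

$$\eta\Big\|\sum_{k\in I}(\xi_k+\Xi_k)\Big\|\le4\eta\nu\sqrt{\ell dT_0}\le r.$$

Throughout the window, $\|\nabla f(x_k)-\nabla f(x_s)\|\le D$. Summing the updates and using $\eta T_0=1/4$ gives

$$\|x_{s+n}-x_s+\eta n\nabla f(x_s)\|\le D/4+r\qquad(0\le n\le T_0). \tag{A.1}$$

In particular $D\le g/4+D/4+r$, that is, $D\le(g+4r)/3$. Smoothness and (A.1) with $n=T_0$ now give

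$$f(x_{s+T_0})-f(x_s)\le-\frac{g^2}4+g\Big(\frac D4+r\Big)+\frac{D^2}2\le\frac{-g^2+16gr+8r^2}9\le-\frac{g^2}{18}+16r^2 .$$

Sum this over all $MK\ge F/r^2$ short windows. The left sides add up to at least $-F$, so the average of $g_s^2$ is at most $18\cdot17r^2$. Thus the average of $g_s$ is at most $18r$, and that of $D_s$ is at most $22r/3\le8r$. □

### A.3 Proof of Lemma 3.4

*Proof.* Let $\mathbf H=\nabla^2f(x)$, and let $v$ be a unit vector with $\mathbf Hv=-\gamma v$. Put

$$\mathbf Q=\mathbf I-\eta\mathbf H,\qquad\rho=1+\eta\gamma,\qquad E=\ell\eta\sigma\sqrt n .$$

The eigenvalues of $\mathbf Q$ lie in $[0,\rho]$, and $\mathbf Qv=\rho v$.

Suppose $\zeta$ and $\zeta'$ are both stuck, where $\zeta'_t=\zeta_t+a\gamma v$ for all $t$ and some $a\ge0$. We will show that $a\le4E$.

Take witnesses $(b,w)$ and $(b',w')$, and set $z_t=w_t-w'_t$. Both trajectories stay within $1/K$ of $x$, so second-order smoothness gives

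$$\nabla f(w_t)-\nabla f(w'_t)=\mathbf Hz_t+\theta_t\qquad\text{with}\qquad\|\theta_t\|\le\|z_t\|/K.$$

Thus $z_{t+1}=\mathbf Qz_t+a\eta\gamma v-\eta(b_t-b'_t)-\eta\theta_t$. Since $z_0=0$, this unrolls to

$$z_t=a(\rho^t-1)v-\eta\sum_{k<t}\mathbf Q^{t-1-k}(b_k-b'_k)-\eta\sum_{k<t}\mathbf Q^{t-1-k}\theta_k. \tag{A.2}$$

**The adversarial term.** Let $S_t=\sum_{k<t}(b_k-b'_k)$, so that $\|S_t\|\le2\sigma\sqrt n$. Summation by parts gives

$$\sum_{k<t}\mathbf Q^{t-1-k}(b_k-b'_k)=S_t+\sum_{j=1}^{t-1}(\mathbf Q^j-\mathbf Q^{j-1})S_{t-j}.$$

The quantity $|q^j-q^{j-1}|$ is at most $1/j$ for $q\in[0,1]$, and at most $\rho^j-\rho^{j-1}$ for $q\in[1,\rho]$. Hence $\|\mathbf Q^j-\mathbf Q^{j-1}\|\le1/j+\rho^j-\rho^{j-1}$. Summing over $j$, the second term of (A.2) has norm at most

$$2\eta\sigma\sqrt n\,(2+\log T)\rho^t\le E\rho^t.$$

**The Taylor term.** Let $U=\max_{t\le n}\rho^{-t}\|z_t\|$. Since $\eta n\le\eta T_1=K/4$, the third term of (A.2) has norm at most $\rho^tU/4$.

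**Bounding the shift.** Dividing (A.2) by $\rho^t$, we obtain

$$\big\|\rho^{-t}z_t-a(1-\rho^{-t})v\big\|\le E+U/4\qquad(0\le t\le n). \tag{A.3}$$

Maximizing over $t$ gives $U\le a+E+U/4$, so $U/4\le(a+E)/3$.

Now take $t=n$. We have $\|z_n\|\le2/K\le1$. Also $\rho\ge2^{\eta\gamma}$ and $E\ge\eta\sigma\ge1/(4mT)$, so (3.1) and (2.2) give $\rho^{-n}\le2^{-\ell}\le\min\{1/6,E/2\}$. Then (A.3) yields

$$\frac{5a}6\le\frac E2+E+\frac{a+E}3,$$

and hence $a\le4E$.

**Bounding the probability.** The stuck set is closed, because the witnesses $b$ range over a compact set. We have shown that it meets each line parallel to $(v,\dots,v)\in\mathbb R^{nd}$ in a set of diameter at most

$$4E\gamma\sqrt n=4\ell\sigma\cdot\eta\gamma n\le8\ell^2\sigma=8\nu/\ell .$$

The coordinate of the Gaussian sequence in this direction is $\mathcal N(0,\nu^2)$ and is independent of the orthogonal component. Its density is at most $1/(2\nu)$. Conditioning on the orthogonal component bounds the probability by $4/\ell$. □

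## B Proof of Proposition 5.1

*Proof.* Fix a smooth, compactly supported function $\varphi$ equal to $-x^2/2$ on $[-1,1]$. Let $\gamma=\varepsilon^{1/4}$, $f=\gamma\varphi$ and $x_0=0$. For small $\varepsilon$, both $f'$ and $f''$ are $1$-Lipschitz.

The two honest workers return $f'(x_t)$. The Byzantine worker returns $f'(x_t)+3u_t$, where

$$u_t=\gamma(4x_t+a_t),\qquad a_t=\eta\sum_{k<t}u_k .$$

If $|3u_t|>1$, it answers honestly instead, so Assumption 2.1 holds.

Put $q=\eta\gamma<1$ and $y_t=2x_t+a_t$. As long as $|x_t|\le1$, $|3u_t|\le1$ and no worker has been removed, we have $x_{t+1}=(1+q)x_t-\eta u_t-\eta\xi_t$. Equivalently,

$$y_{t+1}=(1-q)y_t-2\eta\xi_t,\qquad a_{t+1}=(1-q)a_t+2qy_t. \tag{B.1}$$

Consider the solution of (B.1) for all $t\le T$, starting from $y_0=a_0=0$, with $x_t=(y_t-a_t)/2$ and $u_t=\gamma(2y_t-a_t)$. Each $y_t$ is a centered Gaussian of variance at most $4\eta^2\nu^2/q$. With probability at least $1-\varepsilon$, therefore,

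$$Y:=\max_{t\le T}|y_t|=\widetilde O\big(\sqrt{\eta/\gamma}\big)=o(1).$$

The second recursion in (B.1) gives $|a_t|\le2Y$. Hence $|x_t|\le2Y$ and $|u_t|\le4\gamma Y$.

On a prefix $I$, the two honest sums coincide, and the Byzantine sum differs from them by $\sum_{k\in I}u_k$. For a short prefix,

$$\Big|\sum_{k\in I}u_k\Big|\le4\gamma YT_0=\widetilde O\big(\varepsilon^{1/8}\sqrt{T_0}\big)<\mathfrak T_0 .$$

For a long prefix,

$$\Big|\sum_{k\in I}u_k\Big|\le\frac2\eta\max_t|a_t|\le\frac{4Y}\eta=\widetilde O\big(\varepsilon^{1/8}\sqrt{T_1}\big)<\mathfrak T_1 .$$

By induction on $t$, no worker is removed and the actual run follows (B.1). All iterates therefore lie in $[-1,1]$, where $f''=-\varepsilon^{1/4}$. □

## References

[1] D. Alistarh, Z. Allen-Zhu and J. Li. Byzantine stochastic gradient descent. *NeurIPS*, 2018.

[2] Z. Allen-Zhu, F. Ebrahimian, J. Li and D. Alistarh. Byzantine-resilient non-convex stochastic gradient descent. *ICLR*, 2021. arXiv:2012.14368. Numbering refers to version 2.

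[3] C. Fang, Z. Lin and T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. *COLT*, 2019. arXiv:1902.00247.

[4] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

[5] C. Jin, P. Netrapalli, R. Ge, S. M. Kakade and M. I. Jordan. On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. *Journal of the ACM*, 2021. arXiv:1902.04811.

[6] A. Koloskova, N. Doikov, S. U. Stich and M. Jaggi. On convergence of incremental gradient for non-convex smooth functions. arXiv:2305.19259, 2023.

[7] Y. Lu, S. Y. Meng and C. De Sa. A general analysis of example-selection for stochastic gradient descent. *ICLR*, 2022.

[8] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4):1679–1706, 1994.

[9] J. Qiu, B. Ma and A. Milzarek. Convergence of SGD with momentum in the nonconvex case: a time window-based analysis. arXiv:2405.16954, 2024.

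[10] D. Yin, Y. Chen, K. Ramchandran and P. Bartlett. Defending against saddle point attack in Byzantine-robust distributed learning. *ICML*, 2019. arXiv:1806.05358.
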